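\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\hs}{h^{\ast}}
\newcommand{\Hs}{H^{\ast}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\av}[2]{\left\langle #1 \right\rangle_{#2}}
\newcommand{\pres}{\pi_{\rm res}}
\newcommand{\pmut}{\pi_{\rm mut}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{flushleft}
{\Large\bf A short proof of the exact conditions for evolutionary stability in indirect reciprocity under noisy public assessment}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

In indirect reciprocity, a social norm tells people whom to help and how to judge one another.
The norm is called evolutionarily stable if every rare mutant with a different rule of action earns strictly less than the residents.
For binary public reputations and positive assessment error rates, Glynatsi, Hilbe, and Murase characterized the stable third-order norms by four inequalities.
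Their derivation uses recursions for cumulative payoffs, an infinite-horizon limit, and the principle that it suffices to test one-time deviations.
Here we prove the same theorem without these ingredients.
We subtract the mutant's stationary reputation equation from the resident's, do the same for the payoffs, and eliminate one unknown.
The payoff difference then appears as a sum of four terms with positive weights, from which both directions of the theorem can be read off.
The same calculation covers perception errors, implementation errors, costly punishment, and equalizer norms.

\section*{Author summary}

Someone who habitually breaks a social norm is affected in two ways.
They pay for different acts of help, and they spend a different share of their time in good standing.
When everyone agrees on who is good and who is bad, the second effect is described by a single number, which satisfies a linear equation.
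We show that this observation is enough to prove a known criterion for the stability of norms under noisy judgments.
The proof needs only elementary algebra.

\section{Introduction}

Reputations can sustain cooperation among strangers, because those who give help may be rewarded by third parties~\cite{nowak1998}.
Whether this works depends on the social norm by which people act and are judged.
Ohtsuki and Iwasa examined all deterministic third-order norms and singled out the ``leading eight'', which are both cooperative and evolutionarily stable~\cite{ohtsuki2004,ohtsuki2006}.
Their test of stability compares the stationary payoff of the residents with that of each possible mutant.
This test remains in use for much larger families of norms~\cite{pena2026}.

A second line of work asks how much a good reputation is worth.
Ohtsuki, Iwasa, and Nowak used dynamic programming for this purpose in a model with costly punishment~\cite{ohtsuki2009}.
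Murase and Hilbe characterized the stable and fully cooperative stochastic norms in the limit of rare errors~\cite{murase2023}.
Glynatsi, Hilbe, and Murase then obtained a criterion for positive error rates and any level of cooperation~\cite[Theorem~1]{glynatsi2025}.
It involves a single quantity $\Delta v$, the long-term benefit of a good reputation.
A norm is stable exactly when, for each of the four pairs of reputations, its prescribed action is strictly the better one once a good reputation is valued at $\Delta v$.

Their derivation has three stages.
It sets up recursions for the payoffs that good and bad players accumulate over $T$ rounds.
It obtains $\Delta v$ as the limit of the difference of these payoffs.
Finally, it examines a donor who deviates once and conforms afterwards.
A mutant, however, deviates again and again, possibly in several situations, and thereby changes how often each situation arises.
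The passage from one-time deviations to mutants is a standard principle of dynamic programming, which Ref.~\cite{glynatsi2025} uses without a separate proof.

In this paper, we replace all three stages by two subtractions.
They give an exact identity, Eq.~\eqref{eq:identity}, for the payoff difference between the residents and an arbitrary mutant.
Identities of this type are well known for Markov decision processes as performance difference formulas~\cite{cao2004,zhang2021}, and ours can be viewed as an instance of them.
There, one first constructs a relative value function and then applies its Bellman (or Poisson) equation.
We need neither step.
The idea of using a stationarity equation without solving it is also familiar from Akin's treatment~\cite{akin2012} of zero-determinant strategies~\cite{press2012}.
The stability conditions and their applications below are due to Ref.~\cite{glynatsi2025} and the work it builds on; our contribution is the proof.

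Section~\ref{sec:model} recalls the model.
Section~\ref{sec:analysis} proves the theorem and carries it over to further errors and actions.
Section~\ref{sec:special} treats three special cases, and the last section compares the approaches.

\section{Model}\label{sec:model}

We use the model of Ref.~\cite{glynatsi2025}.
Members of an infinite population are repeatedly matched at random, one as donor and one as recipient.
A donor who cooperates ($C$) pays $c>0$ to give the recipient $b>c$.
A donor who defects ($D$) pays and gives nothing.
Each player has a public reputation, good ($G$) or bad ($B$).
The pair $(X,Y)$ of the donor's and the recipient's reputations is called the context.

A third-order norm has two parts.
Its action rule prescribes an action $S(X,Y)\in\{C,D\}$ in each context.
We put $\chi(X,Y)=1$ if this action is $C$, and $\chi(X,Y)=0$ otherwise.
Its assessment rule gives the probability $R(X,Y,A)\in[0,1]$ that a donor who took action $A$ is judged good.
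The recipient's reputation stays the same.
Each judgment is reversed with probability $\mu$, where $0<\mu<1$.
The effective assessment rule $\Rt=(1-\mu)R+\mu(1-R)$ therefore satisfies
\begin{equation}\label{eq:interior}
  0<\Rt(X,Y,A)<1 .
\end{equation}
We abbreviate $R_S(X,Y)\equiv\Rt(X,Y,S(X,Y))$.

A mutant follows another action rule $S'$, for which $\chi'$ and $R_{S'}$ are defined in the same way.
Mutants are infinitesimally rare.
Hence they meet only residents, they do not affect the residents' reputations, and they are judged by the residents' assessment rule.
A player's payoff is the expected benefit per game as recipient minus the expected cost per game as donor, evaluated when reputations are stationary.
As in Ref.~\cite{glynatsi2025}, the norm is an evolutionarily stable strategy (ESS) if it is a strict Nash equilibrium, that is, if $\pres>\pmut$ for every $S'\ne S$.

\section{Analysis}\label{sec:analysis}

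We first write down the equations that define the stationary reputations and payoffs (Section~\ref{sec:stationary}).
We then subtract them (Section~\ref{sec:difference}) and read off the theorem (Section~\ref{sec:ess}).
Extensions follow in Section~\ref{sec:extensions}.

\subsection{Description of the stationary state}\label{sec:stationary}

The fraction $h$ of good residents changes according to
\[
  \dot h=h^2R_S(G,G)+h(1-h)\left[R_S(G,B)+R_S(B,G)\right]+(1-h)^2R_S(B,B)-h .
\]
The right-hand side has degree at most two, and by Eq.~\eqref{eq:interior} it is positive at $0$ and negative at $1$.
So there is exactly one fixed point $\hs$ in $[0,1]$, it is attracting, and $0<\hs<1$.

Now let a focal player who is good with probability $x$ meet a random resident.
A function $f(X,Y)$ of the focal player's reputation $X$ and the partner's reputation $Y$ has the average
\begin{equation}\label{eq:average}
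  \av{f}{x}\equiv x\left[\hs f(G,G)+(1-\hs)f(G,B)\right]
  +(1-x)\left[\hs f(B,G)+(1-\hs)f(B,B)\right].
\end{equation}
This is an affine function of $x$.
Writing $\partial f\equiv\av{f}{1}-\av{f}{0}$ for its slope, we have
\begin{equation}\label{eq:affine}
  \av{f}{x}-\av{f}{y}=(x-y)\,\partial f .
\end{equation}

The fraction $H$ of good mutants obeys $\dot H=\av{R_{S'}}{H}-H$.
This right-hand side is affine, positive at $0$, and negative at $1$.
Thus $H$ also has a unique, attracting fixed point $\Hs$, and $0<\Hs<1$.

Adding up the two roles, a focal player who follows $S$ earns
\[
  u(X,Y)\equiv b\,\chi(Y,X)-c\,\chi(X,Y).
\]
A mutant with the same reputation and the same partner receives the same benefit, but pays $c\chi'$ instead of $c\chi$.
The stationary state is therefore described by
\begin{align}
  \hs&=\av{R_S}{\hs}, & \Hs&=\av{R_{S'}}{\Hs}, \label{eq:reputations}\\
  \pres&=\av{u}{\hs}, & \pmut&=\av{u}{\Hs}+c\av{\chi-\chi'}{\Hs}. \label{eq:payoffs}
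\end{align}
Up to notation, these are the definitions in Appendix~A of Ref.~\cite{glynatsi2025}.

\subsection{Payoff difference between residents and mutants}\label{sec:difference}

In each of Eqs.~\eqref{eq:reputations} and~\eqref{eq:payoffs}, subtract the mutant's equation from the resident's.
By Eq.~\eqref{eq:affine},
\begin{align}
  \hs-\Hs&=(\hs-\Hs)\,\partial R_S+\av{R_S-R_{S'}}{\Hs}, \label{eq:sub1}\\
  \pres-\pmut&=(\hs-\Hs)\,\partial u-c\av{\chi-\chi'}{\Hs}. \label{eq:sub2}
\end{align}
The slope $\partial R_S$ is a difference of two numbers in $(0,1)$, so $|\partial R_S|<1$.
We may thus solve Eq.~\eqref{eq:sub1} for $\hs-\Hs$ and insert the result into Eq.~\eqref{eq:sub2}.
This gives
\begin{equation}\label{eq:general}
  \pres-\pmut=\av{(R_S-R_{S'})\,\Delta v-c\,(\chi-\chi')}{\Hs},
  \qquad\text{where}\quad
  \Delta v\equiv\frac{\partial u}{1-\partial R_S}.
\end{equation}
In every context, $R_S-R_{S'}=(\chi-\chi')\,[\Rt(X,Y,C)-\Rt(X,Y,D)]$.
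Hence
\begin{equation}\label{eq:identity}
  \boxed{\;\pres-\pmut=\av{(\chi-\chi')\,M}{\Hs},
  \qquad
  M(X,Y)\equiv\big[\Rt(X,Y,C)-\Rt(X,Y,D)\big]\Delta v-c .\;}
\end{equation}

The number $\Delta v$, and hence the function $M$, does not depend on the mutant.
To compare it with Ref.~\cite{glynatsi2025}, let an argument $\Delta$ stand for the value at $G$ minus the value at $B$.
For instance, $\chi(G,\Delta)=\chi(G,G)-\chi(G,B)$.
Writing out the two slopes yields
\begin{equation}\label{eq:dv}
  \Delta v=\frac{b\left[\hs\chi(G,\Delta)+(1-\hs)\chi(B,\Delta)\right]
  -c\left[\hs\chi(\Delta,G)+(1-\hs)\chi(\Delta,B)\right]}
  {1-\hs R_S(\Delta,G)-(1-\hs)R_S(\Delta,B)} .
\end{equation}
This is Eq.~(15) of Ref.~\cite{glynatsi2025}.
The proof does not use its interpretation as a limit of cumulative payoffs, which we verify for completeness in Appendix~\ref{sec:limit}.

\subsection{ESS conditions}\label{sec:ess}

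Because $\hs$ and $\Hs$ lie in $(0,1)$, the average in Eq.~\eqref{eq:identity} gives positive weight to all four contexts.
The factor $\chi-\chi'$ vanishes where the mutant conforms.
Where the mutant deviates, it equals $+1$ if $S=C$ and $-1$ if $S=D$.

Suppose that $M>0$ wherever $S=C$, and $M<0$ wherever $S=D$.
Then each context in which the mutant deviates contributes a positive term.
So $\pres>\pmut$ for every $S'\ne S$.

Conversely, suppose that the norm is an ESS.
Fix a context, and take the mutant that deviates in this context only.
Then Eq.~\eqref{eq:identity} has a single term, which must be positive.
So in this context, $M>0$ if $S=C$, and $M<0$ if $S=D$.

This completes the proof of the following result.

\begin{theorem}[Glynatsi, Hilbe, and Murase~\cite{glynatsi2025}]\label{thm:main}
Consider the model of Section~\ref{sec:model}, with any assessment error rate $0<\mu<1$.
A third-order norm $(R,S)$ is an ESS if and only if, in each of the four contexts $(X,Y)$,
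\begin{equation}\label{eq:ess}
  \begin{cases}
    \big[\Rt(X,Y,C)-\Rt(X,Y,D)\big]\Delta v>c & \text{if } S(X,Y)=C,\\[0.15cm]
    \big[\Rt(X,Y,C)-\Rt(X,Y,D)\big]\Delta v<c & \text{if } S(X,Y)=D,
  \end{cases}
\end{equation}
where $\Delta v$ is given by Eq.~\eqref{eq:dv}.
\end{theorem}

As an illustration, take Stern Judging.
This norm prescribes cooperation exactly with good recipients, and it judges a donor good exactly when the donor conforms.
Here $R_S\equiv1-\mu$, $\hs=1-\mu$, and $\Delta v=b$.
A mutant who always defects deviates only against good recipients, so Eq.~\eqref{eq:identity} gives
\[
  \pres-\pmut=(1-\mu)\left[(1-2\mu)b-c\right].
\]
This agrees with the directly computed payoffs $\pres=(1-\mu)(b-c)$ and $\pmut=b\Hs=2\mu(1-\mu)b$.

The example also shows why the theorem needs a positive error rate, as is assumed in Ref.~\cite{glynatsi2025}.
At $\mu=0$, Stern Judging satisfies Eq.~\eqref{eq:ess}.
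But then $\hs=1$, and a mutant that deviates only against bad recipients earns exactly the resident payoff.

\subsection{ESS conditions with further errors and further actions}\label{sec:extensions}

The only property of $\Rt$ that we have used is Eq.~\eqref{eq:interior}.
Suppose that a defection is mistaken for cooperation with probability $\epsilon_{DC}$, and that an intended cooperation turns into a defection with probability $\mu_e$.
Suppressing the context, the probabilities of being judged good after each intended action are
\begin{equation}\label{eq:errors}
  \Rt^{\ddag}(D)=(1-\epsilon_{DC})\Rt(D)+\epsilon_{DC}\Rt(C),
  \qquad
  \Rt^{\ddag}(C)=(1-\mu_e)\Rt(C)+\mu_e\Rt^{\ddag}(D).
\end{equation}
As convex combinations of numbers in $(0,1)$, they again satisfy Eq.~\eqref{eq:interior}.
An intended cooperation has expected benefit $b^{\ddag}=(1-\mu_e)b$ and expected cost $c^{\ddag}=(1-\mu_e)c$.
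Theorem~\ref{thm:main} therefore holds with $(\Rt^{\ddag},b^{\ddag},c^{\ddag})$ in place of $(\Rt,b,c)$ throughout, including in $\hs$ and $\Delta v$.

Next, allow any finite set of actions, where action $A$ costs the donor $\zeta_A$ and gives the recipient $\eta_A$.
Now $u(X,Y)=\eta_{S(Y,X)}-\zeta_{S(X,Y)}$, and the mutant's saving $c(\chi-\chi')$ becomes $\zeta_S-\zeta_{S'}$.
With these substitutions, Eqs.~\eqref{eq:reputations}--\eqref{eq:general} are unchanged, so
\[
  \pres-\pmut=\av{(R_S-R_{S'})\,\Delta v-(\zeta_S-\zeta_{S'})}{\Hs},
  \qquad \Delta v=\frac{\partial u}{1-\partial R_S}.
\]
Again the weights are positive, contexts with $S'=S$ contribute nothing, and any single term is isolated by a mutant that deviates in one context.
Thus the norm is an ESS if and only if
\begin{equation}\label{eq:actions}
  \big[R_S(X,Y)-\Rt(X,Y,A)\big]\Delta v>\zeta_{S(X,Y)}-\zeta_A
  \qquad\text{for all $(X,Y)$ and all $A\ne S(X,Y)$}.
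\end{equation}
Costly punishment is a third action $P$ with $\zeta_P=\alpha$ and $\eta_P=-\beta$.
In that case, Eq.~\eqref{eq:actions} gives conditions (28)--(30) of Ref.~\cite{glynatsi2025}.

\section{Special cases}\label{sec:special}

We return to two actions and apply Eq.~\eqref{eq:identity} to two of the leading eight, to equalizers, and to stochastic action rules.

\subsection{Simple Standing and Stern Judging}

Let $0<\mu<1/2$ and $0\le\mu_e,\epsilon_{DC}<1$, and put $\kappa\equiv(1-2\mu)(1-\mu_e)(1-\epsilon_{DC})>0$.
By Eq.~\eqref{eq:errors}, $\Rt^{\ddag}(C)-\Rt^{\ddag}(D)=\kappa\,[R(C)-R(D)]$.
Simple Standing differs from Stern Judging only in that it also approves of helping bad recipients.
Both norms ignore the donor's reputation and prescribe help exactly for good recipients.
Hence $\partial R_S=0$ and $\Delta v=b^{\ddag}$, which gives
\[
  M(X,G)=\kappa b^{\ddag}-c^{\ddag},
  \qquad
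  M(X,B)=\begin{cases}
    -c^{\ddag} & \text{for Simple Standing},\\
    -\kappa b^{\ddag}-c^{\ddag} & \text{for Stern Judging}.
  \end{cases}
\]
Since $M(X,B)<0$ in both cases, each norm is an ESS exactly when $b/c>1/\kappa$, in agreement with Ref.~\cite{glynatsi2025}.

\subsection{Equalizer norms}

A norm is an equalizer if every mutant earns the resident payoff~\cite{glynatsi2025}.
An earlier example is Generous Scoring~\cite{schmid2021}.
If $M$ vanishes in all four contexts, Eq.~\eqref{eq:identity} shows that the norm is an equalizer.
If $M\ne0$ in some context, the mutant that deviates only there has $\pmut\ne\pres$.
So the equalizers are exactly the norms with $M\equiv0$, which is the condition given in Ref.~\cite{glynatsi2025}.

\subsection{Stochastic action rules}

Let $\chi,\chi'\in[0,1]$ be probabilities of cooperation, with $R_S=\chi\Rt(C)+(1-\chi)\Rt(D)$ and likewise for $R_{S'}$.
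The derivation of Eq.~\eqref{eq:identity} applies word for word.
If the resident is deterministic and satisfies Eq.~\eqref{eq:ess}, then $(\chi-\chi')M>0$ wherever $\chi'\ne\chi$.
Such a norm therefore resists all stochastic mutants as well.
If instead $0<\chi<1$ in some context, consider the mutant that differs only there, with $\chi'=1$ if $M\ge0$ and $\chi'=0$ if $M<0$.
This mutant earns at least $\pres$.
We recover the fact that only deterministic action rules can be stable~\cite{murase2023}.

\section*{Discussion}

We have derived the ESS conditions of Ref.~\cite{glynatsi2025} directly from the stationary payoffs that define stability.
Once the model is written down, the only computation is the elimination of $\hs-\Hs$ from Eqs.~\eqref{eq:sub1} and~\eqref{eq:sub2}.
No cumulative payoff is introduced, so there is no recursion to set up and no limit to justify.
Nor does $\Delta v$ have to be known in advance, since the elimination produces it as a ratio of two slopes.
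The reduction from fifteen mutants to four inequalities is a consequence of the identity, and so it needs no appeal to dynamic programming.

The classical route also starts from stationary payoffs, but it computes $\Hs$ for each mutant and substitutes the result~\cite{ohtsuki2004,murase2023}.
The mutant's rule then enters both numerators and denominators.
We avoid this by arranging the subtractions so that both slopes belong to the resident.
The mutant's reputation survives only in the weights of an average, and all that matters about these weights is that they are positive.

Like the theorem itself, the proof is confined to public, binary reputations and to rare mutants in a homogeneous population.
With more reputation levels, Eq.~\eqref{eq:sub1} would become a linear system.
Under private assessment, one would also have to track how the opinions of different observers are correlated, which our argument does not do.

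\appendix

\section{Interpretation of $\Delta v$ as a long-term benefit}\label{sec:limit}

In Ref.~\cite{glynatsi2025}, $\Delta v$ is introduced as the limit of $v_G^{(T)}-v_B^{(T)}$.
Here $v_X^{(T)}$ is the expected total payoff over $T$ rounds of a resident with initial reputation $X$ in the stationary population.
In each round, this player is donor or recipient with equal probability.

If the player is good with probability $x_t$ before round $t$, the expected payoff in that round is $\frac12\av{u}{x_t}$, and $x_{t+1}=\frac12\left(x_t+\av{R_S}{x_t}\right)$.
By Eq.~\eqref{eq:affine}, the sequences that start at $x_1=1$ and at $x_1=0$ differ by $\lambda^{t-1}$, where $\lambda=(1+\partial R_S)/2\in(0,1)$.
Therefore
\[
  v_G^{(T)}-v_B^{(T)}=\frac{\partial u}{2}\sum_{t=1}^{T}\lambda^{t-1}
  =\frac{\partial u}{1-\partial R_S}\,\big(1-\lambda^{T}\big).
\]
The limit exists and equals the $\Delta v$ of Eq.~\eqref{eq:general}.

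\end{document}
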